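\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Exponential Stability of Symmetric Circling in Beacon-referenced Cyclic Pursuit: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In beacon-referenced cyclic pursuit, each agent steers by its bearings to a
neighbor and to a fixed beacon. For identical agents, Galloway and Dey obtained
stability conditions for evenly spaced counter-clockwise circling by linearizing
a constrained system of $5n$ equations and factoring a family of quintics. We
show that the linearized motion is governed by one scalar third-order equation
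per agent, from which the spectrum can be read without computing a determinant.
One polynomial division then gives their inequalities, as necessary and
sufficient conditions for local exponential stability of the shape. One
inequality in the original statement reads $0>0$ for all parameters and has to be
omitted. The same coordinates give short proofs of their existence theorem for
circling equilibria (with common speed, gain and beacon bearing) and of their
theorem on invariant pure shape manifolds (for identical agents).
\end{abstract}

\section{Introduction}

A ring of vehicles, each following the next, can settle into an organized motion
without any central coordination. \citet{MBF04} showed how polygonal formations
of unicycles arise in this way, and studied their stability through the
circulant structure of the linearization. \citet{GJK13} analyzed rings governed
by the constant bearing (CB) law of \citet{WJK09}. Stability of circling
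continues to be studied for other beacon-free laws \citep{YYH27}.

For station keeping, the orbit must also be tied to a prescribed location.
\citet{DSBA16} did so with a target-tracking variant of cyclic pursuit, and
\citet{GD15} by adding a beacon term to the CB law. The latter paper classifies
the relative equilibria and treats stability for two agents. The analysis of $n$
agents was begun in \citet{GD16} and sharpened in \citet{GD17}, whose main
stability result (Theorem~7 there) gives three inequalities for each Fourier
mode.

The only proof of that result known to us is the original one. It uses five
shape variables per agent, tied together by $2n+1$ constraints. The Jacobian is
assembled from three $5\times5$ blocks, and the characteristic polynomial of a
complex $5\times5$ matrix is computed and factored. An argument from
\citet{GD16} is used to discard the eigenvalues created by the constraints, and
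the algorithm of \citet{Ag85} is applied to the remaining cubics.

Our contribution is a proof that needs none of these matrices, determinants or
constraint eigenvalues. It rests on one observation: because the speed is
constant, the phase error $q_i$ of an agent along the circle determines its whole
state to first order. In suitable units, the radial error is $-q_i'$ and the
heading error is $q_i+q_i''$. The steering law therefore becomes a third-order
equation for the phases, and the cubics appear at once. We also prove the root
criterion for these cubics, so the only stability result taken from the
literature is the principle of linearized stability. Theorem~\ref{thm:stab}
shows that, for identical agents in evenly spaced counter-clockwise circling, the
inequalities are necessary and sufficient for exponential stability once an
impossible inequality at mode zero is removed. Remark~\ref{rem:compare} gives the
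exact comparison with the original statement.

The tools are standard. Rotating frames are classical for relative equilibria,
and describing a state by one output and its derivatives is the idea of flatness
\citep{FLMR95}. The Fourier decomposition is the one used by \citet{MBF04} and
\citet{GD17}. Other borrowed steps are credited where they occur.

Sections~\ref{sec:model} and~\ref{sec:law} set up the model and the control law.
Section~\ref{sec:exist} derives the circling equilibria, and
Section~\ref{sec:stab} contains the stability proof. Section~\ref{sec:pure}
obtains the pure shape manifolds from a symmetry. Together they cover
Theorems~2, 7 and~11 of \citet{GD17}, and no result of that paper is assumed.

\section{Problem Formulation}\label{sec:model}

\subsection{Agents in the Complex Plane}

We place the beacon at the origin of $\mathbb C$, write $j=\sqrt{-1}$, and read
agent indices modulo $n\ge2$. Agent $i$ has position $z_i$ and heading
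$h_i\in\mathbb R/2\pi\mathbb Z$, and it observes the beacon and agent $i+1$. We
work on the open set of states with $z_i\neq0$ and $z_{i+1}\ne z_i$ for all $i$,
where we can write
\[
z_i=\rho_{ib}\,e^{j\varphi_i},\qquad z_{i+1}-z_i=\rho_i\,e^{j\beta_i},
\qquad \rho_{ib},\rho_i>0 .
\]

\subsection{Shape Space as a Quotient}

The shape variables of Galloway and Dey are the distances $\rho_i,\rho_{ib}$ and
the bearings
\begin{equation}\label{eq:shape}
\kappa_i=\beta_i-h_i,\qquad \kappa_{ib}=\varphi_i+\pi-h_i,\qquad
\theta_i=\beta_{i-1}+\pi-h_i .
\end{equation}
They are unchanged by rotation about the beacon. Given $h_1$, they determine the
state through
\[
h_{i+1}=h_i+\pi+\kappa_i-\theta_{i+1},\qquad
z_i=-\rho_{ib}\,e^{j(h_i+\kappa_{ib})}.
\]
The constraints in \citet{GD17} say exactly that this reconstruction satisfies
$h_{n+1}=h_1$ and $z_{i+1}-z_i=\rho_ie^{j(h_i+\kappa_i)}$. Their
$(3n-1)$-dimensional \emph{shape space} is thus the state space modulo rotation.
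We may therefore compute with the unconstrained variables $(z_i,h_i)$ and remove
the rotation at the end. A \emph{relative equilibrium} is a motion of constant
shape.

\section{The pursuit law in angular form}\label{sec:law}

We adopt the standing assumptions of \citet{GD17}:

\smallskip
(\textbf{A1}) All agents move at unit speed.

(\textbf{A2}) All control gains have the same value $\mu>0$.

(\textbf{A3}) All agents have the same desired bearing $\alpha_0$ to the beacon.
\smallskip

\noindent
Let $\alpha_i$ be the desired bearing of agent $i$ to its neighbor, and let
$\lambda\in(0,1)$ be the weight given to the beacon. The closed loop system is
\begin{align}
\dot z_i&=e^{jh_i},\label{eq:kin}\\
\dot h_i&=\mu\lambda\sin(\kappa_{ib}-\alpha_0)
 +\mu(1-\lambda)\sin(\kappa_i-\alpha_i)+(1-\lambda)\dot\beta_i .\label{eq:law}
\end{align}
Resolving \eqref{eq:kin} in polar coordinates gives
\begin{equation}\label{eq:polar}
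\dot\rho_{ib}=-\cos\kappa_{ib},\qquad
\dot\varphi_i=\frac{\sin\kappa_{ib}}{\rho_{ib}},\qquad
\dot\beta_i=\frac{\sin\kappa_i+\sin\theta_{i+1}}{\rho_i}.
\end{equation}
By the last formula, \eqref{eq:law} is the smooth feedback law~(8) of
\citet{GD17}. We will always leave $\dot\beta_i$ unexpanded.

\section{Relative equilibria: Inscribed polygons}\label{sec:exist}

Suppose that the shape is constant. Then \eqref{eq:shape} gives
$\dot\varphi_i=\dot h_i=\dot\beta_i=\dot h_{i+1}$ for all $i$. By
\eqref{eq:polar}, $\cos\kappa_{ib}=0$ and $\sin\kappa_{ib}/\rho_{ib}$ is
independent of $i$. Hence there are $\varepsilon\in\{-1,1\}$ and $r>0$ with
$\kappa_{ib}=\varepsilon\pi/2$ and $\rho_{ib}=r$ for all $i$. The agents travel
on one circle about the beacon at angular velocity $\varepsilon/r$, and we call
such a motion a \emph{circling equilibrium}.

Since $e^{jh_i}=j\varepsilon z_i/r$, we have
$z_{i+1}/z_i=1+j\varepsilon(\rho_i/r)e^{j\kappa_i}$. This ratio has modulus one,
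so $\rho_i=2\varepsilon r\sin\kappa_i$ and the ratio equals $e^{2j\kappa_i}$.
Positivity of $\rho_i$, closure of the polygon, and the law \eqref{eq:law} now
read
\begin{equation}\label{eq:circ}
\varepsilon\sin\kappa_i>0,\qquad \sum_{i=1}^n\kappa_i\in\pi\mathbb Z,\qquad
\frac{\lambda}{\mu r}=\lambda\cos\alpha_0
 +(1-\lambda)\,\varepsilon\sin(\kappa_i-\alpha_i).
\end{equation}

Conversely, let $\varepsilon=\pm1$, $r>0$ and $\kappa_1,\dots,\kappa_n$ satisfy
\eqref{eq:circ}. Put $z_1=r$, $z_{i+1}=e^{2j\kappa_i}z_i$ and
$e^{jh_i}=j\varepsilon z_i/r$. The polygon closes, and
$z_{i+1}-z_i=2\varepsilon r\sin\kappa_i\,e^{j(h_i+\kappa_i)}$ shows that its
bearings are the given $\kappa_i$. Rotating it at rate $\varepsilon/r$ solves
\eqref{eq:kin}--\eqref{eq:law}. Thus \eqref{eq:circ} describes all relative
equilibria. To solve it we use the sign count of \citet{GD15}.

\begin{thm}[\citealp{GD17}, Theorem~2]\label{thm:exist}
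Assume (A1)--(A3).

(a) Every relative equilibrium is a circling equilibrium.

(b) Suppose $\sin(\sum\alpha_i)\ne0$. For $m\in\mathbb Z$, and for
$\sigma\in\{-1,1\}^n$ having $M\ne n/2$ entries equal to $1$, set
\begin{equation}\label{eq:astar}
\alpha^*=\frac{(m+M-n)\pi-\sum_{i=1}^n\alpha_i}{2M-n}.
\end{equation}
A circling equilibrium exists if and only if some such pair $(m,\sigma)$
satisfies
\begin{equation}\label{eq:exist}
\lambda\cos\alpha_0+(1-\lambda)\sin\alpha^*>0,\qquad
\sin(\alpha^*+\sigma_i\alpha_i)>0\quad(i=1,\dots,n).
\end{equation}
Each equilibrium has, for some $\alpha^*$ and $\sigma$ as in \eqref{eq:astar}
and some $\varepsilon=\pm1$, the values
\begin{equation}\label{eq:values}
\begin{aligned}
\kappa_{ib}&=\varepsilon\pi/2,&
\kappa_i&=(1-\sigma_i)\pi/2+\sigma_i\alpha^*+\alpha_i,\\
\rho_i&=2\varepsilon\rho_{ib}\sin\kappa_i,\qquad&
\rho_{ib}&=\frac{\lambda}{\mu\lambda\cos\alpha_0
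 +\mu(1-\lambda)\varepsilon\sin\alpha^*}.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Part (a) was shown above. The last equation in \eqref{eq:circ} requires the
numbers $\sin(\kappa_i-\alpha_i)$ to have a common value $\sin\alpha^*$.
Equivalently, the $\kappa_i$ have the form \eqref{eq:values} for some real
$\alpha^*$ and some $\sigma$. The closure condition $\sum\kappa_i=m\pi$ becomes
$(2M-n)\alpha^*=(m+M-n)\pi-\sum\alpha_i$. As $\sin(\sum\alpha_i)\neq0$, this is
equivalent to $2M\ne n$ together with \eqref{eq:astar}. The remaining
requirements, $r>0$ and $\varepsilon\sin\kappa_i>0$, are \eqref{eq:exist} with
both sines multiplied by $\varepsilon$. Replacing $m$ by $m+2M-n$ adds $\pi$ to
$\alpha^*$ and changes the sign of both sines. So a solution exists with
$\varepsilon=-1$ exactly when one exists with $\varepsilon=1$.
\end{proof}

\section{Local Stability Analysis}\label{sec:stab}

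From here on we also assume, as in \citet{GD17}:

\smallskip
(\textbf{A4}) All agents have the same desired neighbor bearing, $\alpha_i=\alpha$.
\smallskip

\noindent
Fix an integer $m$, and put $\kappa=m\pi/n$, $\alpha^*=\kappa-\alpha$,
\[
a=\cos\alpha_0+\frac{1-\lambda}{\lambda}\sin\alpha^*,\qquad
b=\lambda\sin\alpha_0+(1-\lambda)\cos\alpha^* .
\]
By \eqref{eq:circ}, the counter-clockwise circling equilibrium with all
$\kappa_i=\kappa$ exists exactly when $\sin\kappa>0$ and $a>0$. We assume these
two inequalities and denote its shape by $\bar\xi$. Its radius is $r=1/(\mu a)$.

Call a polynomial \emph{Hurwitz} if all its roots have negative real part. We
use the principle of linearized stability in the following form
\citep[Chapter~4]{Kh02}. An equilibrium of a smooth vector field is locally
exponentially stable if and only if the characteristic polynomial of its Jacobian
is Hurwitz. If the equilibrium is Lyapunov stable, that polynomial has no root
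with positive real part.

\subsection{One scalar equation per agent}

Let primes denote derivatives in $\tau=\mu at$, and introduce rotating
coordinates $(p_i,q_i,y_i)$ by
\[
z_i=re^{j(\tau+2i\kappa)}e^{w_i},\qquad w_i=p_i+jq_i,\qquad
h_i=\tau+2i\kappa+\frac\pi2+y_i .
\]
By rotation invariance the system remains autonomous, and the circling motion is
now the origin. Equation \eqref{eq:kin} becomes $j+w_i'=je^{jy_i-w_i}$. Its
linearization is $w_i'=-y_i-jw_i$, whose imaginary and real parts give
\begin{equation}\label{eq:flat}
p_i=-q_i',\qquad y_i=q_i-p_i'=q_i+q_i''.
\end{equation}
So $(q,q',q'')=(q,-p,y-q)$ is a full set of coordinates for the linearized
system.

Next, $z_{i+1}-z_i$ is $e^{j\kappa+w_{i+1}}-e^{-j\kappa+w_i}$ times a factor
that does not depend on the perturbation. Writing $\delta$ for a first-order
variation, we obtain
\[
\delta\beta_i=\im\frac{e^{j\kappa}w_{i+1}-e^{-j\kappa}w_i}{2j\sin\kappa}
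=\frac{q_i+q_{i+1}}2+\frac{p_i-p_{i+1}}2\cot\kappa .
\]
Define $(Lq)_i=(q_i-q_{i+1})/2$ and $v=L(q+q'\cot\kappa)$. Then \eqref{eq:flat}
and \eqref{eq:shape} give
\[
\delta\beta_i=q_i-v_i,\qquad
\delta\kappa_i=\delta\beta_i-y_i=-q_i''-v_i,\qquad
\delta\kappa_{ib}=q_i-y_i=-q_i''.
\]
The steering law \eqref{eq:law}, divided by $\mu$, therefore linearizes to
\[
a(q'+q''')=-\lambda q''\sin\alpha_0-(1-\lambda)(q''+v)\cos\alpha^*
 +(1-\lambda)a(q'-v'),
\]
that is,
\begin{equation}\label{eq:third}
aq'''+bq''+\lambda aq'+(1-\lambda)(av'+v\cos\alpha^*)=0 .
\end{equation}

\begin{prop}\label{prop:spec}
Let $\ell_k=(1-e^{2\pi jk/n})/2$ and
\begin{equation}\label{eq:Q}
Q_k(s)=s(as^2+bs+\lambda a)+(1-\lambda)\,\ell_k\,(as+\cos\alpha^*)(1+s\cot\kappa).
\end{equation}
In the time $\tau$, the $3n-1$ eigenvalues of the shape dynamics at $\bar\xi$
are the roots of $as^2+bs+\lambda a$ and of $Q_1,\dots,Q_{n-1}$.
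\end{prop}

\begin{proof}
The vectors $(e^{2\pi jki/n})_{i=1}^n$, $k=0,\dots,n-1$, form a basis of
eigenvectors of $L$, with eigenvalues $\ell_k$. In this basis \eqref{eq:third}
splits into $n$ scalar equations with characteristic polynomials $Q_k$. Rotation
about the beacon adds one constant to all $q_i$ and $y_i$, and this direction is
a null vector of the linearization. The Jacobian on shape space is the map
induced on the quotient by that vector. This removes one zero eigenvalue, namely
the factor $s$ of $Q_0(s)=s(as^2+bs+\lambda a)$.
\end{proof}

To match the notation of \citet{GD17}, write
\begin{equation}\label{eq:cubic}
Q_k(s)=as^3+(\tilde c_k-j\hat c_k)s^2+(\tilde d_k+j\hat d_k)s+(\tilde e_k-j\hat e_k).
\end{equation}
Let $S=\sin(k\pi/n)$, $C=\cos(k\pi/n)$ and
$d=a+(1-\lambda)\cos\alpha^*\cot\kappa$. Since $\ell_k=S^2-jSC$,
\begin{align*}
\tilde c_k&=b+a(1-\lambda)S^2\cot\kappa,&
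\tilde d_k&=dS^2+\lambda aC^2,&
\tilde e_k&=(1-\lambda)S^2\cos\alpha^*,\\
\hat c_k&=a(1-\lambda)SC\cot\kappa,&
\hat d_k&=(\lambda a-d)SC,&
\hat e_k&=(1-\lambda)SC\cos\alpha^* .
\end{align*}
These are the coefficients in their equation~(39).

\subsection{One polynomial division}

Drop the index $k$, and split \eqref{eq:cubic} as $Q=F+G$, where
\[
F=as^3-j\hat cs^2+\tilde ds-j\hat e,\qquad G=\tilde cs^2+j\hat ds+\tilde e .
\]
The splitting is chosen so that $\overline{Q(-\bar s)}=G(s)-F(s)$. With
$g=\tilde c\hat c+a\hat d$, division of $\tilde c^2F$ by $G$ gives
\begin{equation}\label{eq:div}
\tilde c^2F=(a\tilde cs-jg)\,G+\Gamma s+j\Lambda .
\end{equation}
Here $\Gamma$ and $\Lambda$, and a further quantity $\Delta$, are defined by
\begin{equation}\label{eq:GLD}
\Gamma=\tilde c(\tilde c\tilde d-a\tilde e)-g\hat d,\qquad
\Lambda=g\tilde e-\tilde c^2\hat e,\qquad
\Delta=\Gamma^2\tilde e+\Gamma\Lambda\hat d-\Lambda^2\tilde c .
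\end{equation}
If $\Gamma\ne0$, the remainder in \eqref{eq:div} vanishes at the imaginary point
$s_0=-j\Lambda/\Gamma$, and $G(s_0)=\Delta/\Gamma^2$.

The next statement is the cubic case of the complex Routh test
\citep{Fr46,Ag85}. Our proof adapts two devices familiar from the real case:
positivity of a real part \citep{Ho03} and a continuity argument \citep{Me95}.

\begin{prop}\label{prop:routh}
A complex cubic written in the form \eqref{eq:cubic}, with $a>0$ and six
arbitrary real coefficients, is Hurwitz if and only if $\tilde c>0$, $\Gamma>0$
and $\Delta>0$.
\end{prop}

\begin{proof}
Suppose the inequalities hold, and put $u=s-s_0$. Then
\[
\tilde c^2Q=(\tilde c^2+a\tilde cs-jg)G+\Gamma u,\qquad
G=\tilde cu^2+(2\tilde cs_0+j\hat d)u+\Delta/\Gamma^2 .
\]
Multiply the first identity by $\bar G$ and take real parts. Since $s_0$ and
$2\tilde cs_0+j\hat d$ are imaginary,
\[
\tilde c^2\re(Q\bar G)=\tilde c^2|G|^2
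 +\bigl(a\tilde c|G|^2+\Gamma\tilde c|u|^2+\Delta/\Gamma\bigr)\re s .
\]
At a root of $Q$ with $\re s\ge0$, this forces $G=0$. The first identity then
gives $u=0$, and the second gives $\Delta=0$, a contradiction.

Conversely, consider the set of all Hurwitz cubics $a(s-s_1)(s-s_2)(s-s_3)$. It
is connected, being a continuous image of a product of three half-planes, and on
it $\tilde c=-a\re(s_1+s_2+s_3)>0$. Suppose $\Delta=0$ for one of its members.
Then $G$ and $\Gamma s+j\Lambda$ have a common zero $s$. Indeed, take $s_0$ if
$\Gamma\ne0$; if $\Gamma=0$, then $\Lambda=0$ by \eqref{eq:GLD}, and any root of
$G$ will do. By \eqref{eq:div}, $F(s)=0$ as well. So $Q$ vanishes at both $s$
and $-\bar s$, which cannot both lie in the open left half-plane.

Thus $\Delta$ has constant sign on this set. At $a(s+1)^3$ we have
$\Gamma=24a^3$ and $\Delta=a\Gamma^2$, so $\Delta>0$ throughout. Finally,
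$\Gamma=0$ would give $\Delta=-\Lambda^2\tilde c\le0$. Hence $\Gamma$ never
vanishes on the set, and it too is positive throughout.
\end{proof}

\subsection{The stability criterion}

Let $\Gamma_k,\Lambda_k,\Delta_k$ be the quantities \eqref{eq:GLD} for $Q_k$.
Combining the two propositions gives the main theorem.

\begin{thm}\label{thm:stab}
Assume (A1)--(A4), $\sin(m\pi/n)>0$ and $a>0$. The counter-clockwise circling
equilibrium $\bar\xi$ is locally exponentially stable in shape space if and only
if $b>0$ and, for $k=1,\dots,n-1$,
\begin{equation}\label{eq:main}
\begin{aligned}
&\tilde c_k>0,\\
&\Gamma_k=\tilde c_k(\tilde c_k\tilde d_k-a\tilde e_k)
  -\hat d_k(\tilde c_k\hat c_k+a\hat d_k)>0,\\
&\Delta_k=\Gamma_k^2\tilde e_k+\Gamma_k\Lambda_k\hat d_k-\Lambda_k^2\tilde c_k>0 .
\end{aligned}
\end{equation}
The condition $b>0$ is equivalent to the first two inequalities at $k=0$. If
$\bar\xi$ is only assumed Lyapunov stable, then \eqref{eq:main} holds with $\ge$
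in place of $>$ for all $k=0,\dots,n-1$.
\end{thm}

\begin{proof}
The real quadratic $as^2+bs+\lambda a$ is Hurwitz exactly when $b>0$, and $Q_k$
is Hurwitz exactly when \eqref{eq:main} holds, by Proposition~\ref{prop:routh}.
The first assertion now follows from Proposition~\ref{prop:spec}. The second
follows from $\tilde c_0=b$ and $\Gamma_0=\lambda ab^2$. Under Lyapunov stability
no $Q_k$ has a root with positive real part, so $Q_k(s+\eta)$ is Hurwitz for
every $\eta>0$. Apply Proposition~\ref{prop:routh} to it and let $\eta\to0$.
\end{proof}

The necessity of $b>0$ is Corollary~8 of \citet{GD17}. Their Corollary~9 also
follows.

\begin{cor}\label{cor:even}
In the setting of Theorem~\ref{thm:stab} with $n$ even, exponential stability of
$\bar\xi$ implies
\[
\cos\alpha^*>0,\qquad b+a(1-\lambda)\cot\kappa>0,\qquad
bd+a(1-\lambda)(d\cot\kappa-\cos\alpha^*)>0 .
\]
For $n=2$ these inequalities are also sufficient.
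\end{cor}

\begin{proof}
At $k=n/2$ the hatted coefficients vanish, and \eqref{eq:main} is equivalent to
$\tilde e_k>0$, $\tilde c_k>0$ and $\tilde c_kd-a\tilde e_k>0$. These are the
stated inequalities. For $n=2$ there is no other nonzero mode, and
$\cot\kappa=0$, so the second inequality is $b>0$.
\end{proof}

\begin{rem}\label{rem:compare}
Theorem~7 of \citet{GD17} states that \eqref{eq:main} is necessary for
``stability'' for all $k=0,\dots,n-1$. Its proof obtains the strict inequalities
by requiring the relevant eigenvalues to have strictly negative real parts, which
is exponential stability. Theorem~\ref{thm:stab} proves each of those
inequalities except $\Delta_0>0$, and adds the converse.

The exception is unavoidable. Since $\tilde e_0=\hat e_0=0$, we have $\Delta_0=0$
for all parameters, reflecting the root $s=0$ of $Q_0$. Yet stable equilibria
exist. For $n=2$, $m=1$, $\alpha=\pi/2$ and $\alpha_0=\pi/4$, we have
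$a=d=1/\sqrt2$, and the three expressions in Corollary~\ref{cor:even} equal $1$,
$1-\lambda+\lambda/\sqrt2$ and $\lambda/2$.
\end{rem}

\section{Invariant manifolds: Pure shape from symmetry}\label{sec:pure}

\citet{GD17} find motions that preserve the formation up to similarity by a
second change of variables, followed by the solution of a system of trigonometric
equations. These motions can instead be obtained from the standard fact that the
fixed set of a symmetry is invariant \citep{GSS88}.

Fix $k\in\{1,\dots,n-1\}$ and put $\gamma=k\pi/n$. Under (A4), shifting the
labels by one and rotating the plane by $-2\gamma$ maps solutions of
\eqref{eq:kin}--\eqref{eq:law} to solutions. By uniqueness, a solution that
starts at a fixed point of this map remains fixed for as long as it exists. The
fixed points are the states with
\begin{equation}\label{eq:fix}
z_{i+1}=e^{2j\gamma}z_i,\qquad h_{i+1}=h_i+2\gamma\qquad(i=1,\dots,n),
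\end{equation}
where $z_1\ne0$ and $h_1$ are arbitrary.

\begin{thm}[\citealp{GD17}, Theorem~11]
Under (A1)--(A4), the relations
\begin{equation}\label{eq:Mk}
\kappa_i=\kappa_1,\quad \rho_i=\rho_1,\quad \theta_i-\kappa_i=\pi-2\gamma,\quad
\kappa_{ib}-\kappa_i=\frac\pi2-\gamma,\quad \rho_{ib}=\frac{\rho_1}{2\sin\gamma}
\end{equation}
for $i=1,\dots,n$ define a nonempty two-dimensional invariant manifold
$\mathcal M_k$ in shape space. On it,
\begin{align*}
\dot\kappa_1&=-\mu\bigl[(1-\lambda)\sin(\kappa_1-\alpha)
 +\lambda\cos(\kappa_1-\gamma-\alpha_0)\bigr]
 +\frac{2\lambda}{\rho_1}\cos(\kappa_1-\gamma)\sin\gamma,\\
\dot\rho_1&=2\sin\gamma\,\sin(\kappa_1-\gamma)=\cos(\kappa_1-2\gamma)-\cos\kappa_1 .
\end{align*}
\end{thm}

\begin{proof}
Under \eqref{eq:fix} we have $z_{i+1}-z_i=2je^{j\gamma}z_i\sin\gamma$. Hence
$\rho_i=2\rho_{ib}\sin\gamma$ and $\beta_i=\varphi_i+\pi/2+\gamma$, and
\eqref{eq:shape} gives \eqref{eq:Mk}, with $\kappa_1$ and $\rho_1>0$ arbitrary.
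As \eqref{eq:Mk} determines all shape variables from these two, $\mathcal M_k$ is
exactly the set of shapes of the states \eqref{eq:fix}. It is therefore nonempty
and invariant. On it, \eqref{eq:polar} gives
\[
\dot\rho_1=-2\sin\gamma\cos\kappa_{1b},\qquad
\dot\beta_1=\dot\varphi_1=\frac{2\sin\gamma\,\sin\kappa_{1b}}{\rho_1}.
\]
Substituting $\kappa_{1b}=\kappa_1+\pi/2-\gamma$, and using
$\dot\kappa_1=\dot\beta_1-\dot h_1$ with \eqref{eq:law}, yields the two
equations.
\end{proof}

\section{Conclusion}

For identical agents near evenly spaced circling, the linearized dynamics of
beacon-referenced cyclic pursuit reduce to the phase equation \eqref{eq:third}.
Its characteristic polynomials \eqref{eq:Q} separate the common motion of the
ring from the coupling between neighbors, and one division turns them into an
exact test for exponential stability. In the same coordinates, the equilibria are
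inscribed polygons and the pure shape manifolds are fixed sets of a symmetry.

The relations \eqref{eq:flat} use only constancy of speed, so they remain
available for unequal bearings $\alpha_i$ and for other steering laws. With
unequal bearings the coupling is in general not circulant, and we have not
treated stability in that case. Nor have we addressed attractivity of the
manifolds $\mathcal M_k$.

\end{document}
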